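# Sharp limits to forgetting for the extended Kalman filter with small and state-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mbouandi Njiasse, Ouabo Kamkumo and Wunderlich (2025) bound the error of the extended Kalman filter with state-dependent noise of size $\sqrt\varepsilon$ by $C\sqrt\varepsilon$ plus an exponentially decaying initial error. This leaves open whether two filters that process the same observations merge. We determine their worst-case distance at large times for bounded elliptic noise, almost linear drifts with bounded derivatives, a strongly injective observation drift and regular initial data. If the noise covariances and drift derivatives have a concave modulus of continuity $\omega$, this distance is, up to constant factors in it and in $\varepsilon$, the largest solution of $r=\sqrt\varepsilon\,\omega(r)$. For Hölder exponent $\alpha<1$ the sharp order is $\varepsilon^{1/(2-2\alpha)}$. Forgetting holds throughout the class for small $\varepsilon$ if and only if $\omega$ is Lipschitz. All our lower bounds use linear drifts.

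**Keywords.** Extended Kalman filter, state-dependent noise, small noise, filter stability, lower bound

**2020 Mathematics Subject Classification.** 60G35, 93E11, 60H10

## 1 Introduction

This paper asks how much the extended Kalman filter (EKF) remembers of its initial guess. We consider a hidden signal $Y\in\mathbb R^n$ and an observation $Z\in\mathbb R^d$ satisfying

$$
\begin{aligned}
dY&=f(t,Y)\,dt+\sqrt\varepsilon\,\sigma(t,Y)\,dW^{(1)}+\sqrt\varepsilon\,g(t,Y)\,dW^{(2)},\\
dZ&=h(t,Y)\,dt+\sqrt\varepsilon\,\ell(t,Y)\,dW^{(2)},
\end{aligned}\tag{1.1}
$$

with independent Brownian motions $W^{(1)},W^{(2)}$. As in [7], the coefficients may also depend on $\varepsilon$ and on the past of $Z$. We write $|\cdot|_q$ for the $L^q$ norm.

Let $M,M'$ be the means of two EKFs driven by the same $Z$. The estimate on the initial error in [7, Theorem 5.1] and the triangle inequality give

$$\limsup_{t\to\infty}|M(t)-M'(t)|_q\le C_q\sqrt\varepsilon. \tag{1.2}$$

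The right-hand side has the same order as the error bound itself. For a stable Kalman–Bucy filter it can be replaced by zero. We determine how far (1.2) can be improved when the noise depends on the state.

**Literature review.** Small-noise error bounds for the EKF are due to Picard [9], and [7] treats state-dependent observation noise. Forgetting for the linear filter is classical, see [8]. For noise-free observers, local convergence is studied in [3, 5], and Krener [5] gives an example of non-convergence with a bistable drift. The closest positive result is that of Del Moral, Kurtzmann and Tugaut [4, Theorem 1.2]. They prove that two EKFs merge exponentially fast for constant noise, an isotropic linear sensor and a sufficiently contracting drift with Lipschitz Jacobian. We know of no earlier sharp bound on the distance between two EKFs for (1.1).

We borrow two ideas from stochastic flows. Common noise can separate nearby trajectories [1], and it can split them when the coefficients are only Hölder continuous [6]. Negative powers of the distance serve as Lyapunov functions for the two-point motion [2]. In the EKF the vector fields cannot be prescribed freely, because the gain is coupled to a Riccati equation.

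**Our contribution.** Let $r_\omega(\varepsilon)$ be the largest solution of $r=\sqrt\varepsilon\,\omega(r)$. For $\varepsilon<1$ we have the following examples.

| $\omega(x)$ for $x\le1$ | $r_\omega(\varepsilon)$ |
|---|---|
| $x^\alpha$, $0<\alpha<1$ | $\varepsilon^{1/(2-2\alpha)}$ |
| $x\log(e/x)$ | $\exp(1-\varepsilon^{-1/2})$ |
| $x$ | $0$ |

Theorem 4.1 replaces $\sqrt\varepsilon$ in (1.2) by $r_\omega(C_q\varepsilon)$. It assumes bounded elliptic noise, almost linear drifts with bounded derivatives, a strongly injective $h$, bounded elliptic initial covariances and sub-Gaussian initial errors. The signal need not be stable. Three lower bounds show that this is optimal.

1. For every $\omega$, one scalar, autonomous system with coefficients independent of $\varepsilon$ has two EKFs at distance at least $r_\omega(c\varepsilon)$ for half of the time on average (Theorem 5.1).
2. A planar family with analytic, $\varepsilon$-dependent coefficients and $\ell\ell^\top=I$ separates all distinct initial means when the covariances start at equilibrium (Proposition 2.1). Here the quadratic variation of $Z$ carries no information. This family shows that (1.2) cannot be improved under the hypotheses of [7].
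3. For $n\ge3$, the order $\varepsilon^{1/(2-2\alpha)}$ occurs for a Brownian signal observed directly in isotropic noise, whenever the noise intensity is uniformly $\alpha$-rough down to a small multiple of that scale (Theorem 5.4).

These lower bounds concern the distance between two filters, not the error of the optimal filter.

**Paper outline.** Section 2 presents the planar example and Section 3 fixes notation. Section 4 proves the upper bound, and Section 5 the remaining lower bounds. The Appendix verifies the roughness condition for Weierstrass sums.

## 2 Motivating example with noninformative quadratic variation

Let $u_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)^\top$ for $j=1,2,3$. Let $O(\vartheta)$ be the rotation by $\vartheta$, and put $u_j^\perp=O(\pi/2)u_j$. Fix $a\in(0,1]$ and set $r=a\sqrt\varepsilon/4$. With independent planar Brownian motions $W^{(1)},W_0,\dots,W_3$, consider

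$$
\begin{aligned}
dY&=\sqrt\varepsilon\,dW^{(1)}+a\sqrt\varepsilon\sum_{j=1}^3u_j^\perp\,(1,0)\,dW_j,\\
dZ_0&=Y\,dt+\sqrt\varepsilon\,dW_0,\qquad dZ_j=\sqrt\varepsilon\,O(u_j\cdot Y/r)\,dW_j,\quad j=1,2,3 .
\end{aligned}
$$

The matrix $\ell$ is orthogonal, so $\langle Z\rangle_t=\varepsilon tI$. The Riccati equation, recalled in (3.2), reads $\dot Q=I-Q^2$. For $Q(0)=I$ the EKF is therefore the unique strong solution of

$$dM=dZ_0-M\,dt+a\sum_{j=1}^3u_j^\perp\Big(\cos\frac{u_j\cdot M}r,\ \sin\frac{u_j\cdot M}r\Big)dZ_j .$$

**Proposition 2.1.** *There is an absolute constant $C$ such that any two of these filters with deterministic $M(0)\ne M'(0)$ satisfy*

$$\mathbb E\,\frac r{|M(t)-M'(t)|}\le C+\frac{r\,e^{-t}}{|M(0)-M'(0)|}.$$

*In particular, $\liminf_{t\to\infty}|M(t)-M'(t)|_1\ge r/C$.*

*Proof.* The processes $Z_j/\sqrt\varepsilon$, $j=1,2,3$, are independent Brownian motions, and $\varepsilon a^2/r^2=16$. Hence Itô's formula for $x=(M'-M)/r$ involves the operator

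$$\mathcal L=-x\cdot\nabla+32\sum_j\sin^2(u_j\cdot x/2)\,(u_j^\perp\cdot\nabla)^2 .$$

Put $c_j=u_j\cdot x/|x|$ and $s_j=u_j^\perp\cdot x/|x|$. Then $\sum c_j^2=3/2$, $\sum c_j^2s_j^2=3/8$ and $(u_j^\perp\cdot\nabla)^2|x|^{-1}=(3s_j^2-1)|x|^{-3}$. As $x\to0$,

$$\mathcal L|x|^{-1}=\Big(1+8\sum_jc_j^2(3s_j^2-1)+O(|x|^2)\Big)|x|^{-1}=\big(-2+O(|x|^2)\big)|x|^{-1}.$$

Away from zero, $|x|^{-1}$ and $\mathcal L|x|^{-1}$ are bounded. Thus $\mathcal L|x|^{-1}\le C-|x|^{-1}$ for all $x\neq0$. Localization shows that $x$ never reaches zero and gives the first claim. Jensen's inequality gives the second. ∎

**Remark 2.2.** The drifts are linear, $h$ is strongly injective, the noise is bounded and elliptic, and $\nabla_yf-G\nabla_yh=-I$ for the gain $G$. With initial errors of order $\sqrt\varepsilon$, all hypotheses of [7, Theorems 4.1 and 5.1] hold. The choice $a=1$ shows that the order in (1.2) is attained.

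## 3 Extended Kalman filter and basic notions

### 3.1 Extended Kalman filter

Set $H=\nabla_yh$, $R=\ell\ell^\top$ and

$$\Sigma=\begin{pmatrix}\sigma\sigma^\top+gg^\top&g\ell^\top\\ \ell g^\top&R\end{pmatrix},\qquad
\begin{aligned}J&=H^\top R^{-1}H,\qquad B=\nabla_yf-g\ell^\top R^{-1}H,\\ \Phi&=\sigma\sigma^\top+gg^\top-g\ell^\top R^{-1}\ell g^\top .\end{aligned}$$

**Definition 3.1** ([7]). An EKF is a pair $(M,Q)$ adapted to the filtration of $Z$, with $Q$ positive definite, such that

$$dM=f\,dt+G\,(dZ-h\,dt),\qquad G=(g\ell^\top+QH^\top)R^{-1},\tag{3.1}$$

$$\dot Q=-QJQ+BQ+QB^\top+\Phi .\tag{3.2}$$

All coefficients are evaluated at $(t,M(t))$. The covariance reported by the filter is $\varepsilon Q$.

A prime marks the quantities of a second EKF. Throughout, $X=Y-M$ and $\delta=M'-M$.

### 3.2 Some definitions

**Definition 3.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. Its *memory scale* is

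$$r_\omega(\varepsilon)=\max\{r\ge0:\ r\le\sqrt\varepsilon\,\omega(r)\}.$$

The number $r=r_\omega(\varepsilon)$ satisfies $r=\sqrt\varepsilon\,\omega(r)\le\sqrt\varepsilon$. Concavity and monotonicity give

$$\min(r,x)\le\sqrt\varepsilon\,\omega(x)\le\max(r,x),\qquad x\ge0.\tag{3.3}$$

Moreover, $r_\omega(\varepsilon)$ vanishes for some $\varepsilon>0$, and then for all smaller ones, if and only if $\omega$ is Lipschitz.

For a real Itô process $F$, we denote its drift by $\mathcal DF$ and the density of its quadratic variation by $[F]$. Thus $\mathcal De^F=e^F(\mathcal DF+\frac12[F])$. If $U\ge0$ and $\mathcal DU\le-aU+b$ with constants $a>0$, $b\ge0$, then localization and Fatou's lemma yield

$$\mathbb EU(t)\le e^{-at}\,\mathbb EU(0)+b/a .\tag{3.4}$$

Unnumbered constants $c,C>0$ may change from line to line.

## 4 Upper bound for the distance between two filters

**Theorem 4.1.** *Given $L\ge1$ and the dimensions, there are $\mu_0,c>0$ and constants $C_q$, $q\ge1$, with the following property. Let $\varepsilon>0$, let $\omega$ be a modulus, and let $(M,Q)$, $(M',Q')$ be EKFs for (1.1). Assume, uniformly in time and in the observation path:*

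- *(C1) $f,h$ are $\mathcal C^1$ in the signal, $|\nabla_yf|,|H|\le L$, $H^\top H\succeq L^{-1}I$ and $L^{-1}I\preceq\Sigma\preceq LI$.*
- *(C2) $|\nabla_yf(t,x)-\nabla_yf(t,y)|+|H(t,x)-H(t,y)|\le\mu_0$ for all $x,y$.*
- *(C3) Each $F\in\{\Sigma,\nabla_yf,H\}$ satisfies $|F(t,x)-F(t,y)|\le L\,\omega(|x-y|)$.*
- *(C4) For some $m\ge\sqrt\varepsilon$, both filters satisfy $L^{-1}I\preceq Q(0)\preceq LI$ and $\mathbb E\exp(|X(0)|^2/m^2)\le2$.*

*Then, for all $t\ge0$,*

$$|M(t)-M'(t)|_q+\sqrt\varepsilon\,|Q(t)-Q'(t)|_q\le C_q\,r_\omega(C_q\varepsilon)+C_q\,m\,e^{-ct}.$$

**Remark 4.2.** Drifts that are $\mathcal C^1$ and almost linear in the sense of [7, 9] satisfy (C2) for small $\varepsilon$. The constants do not depend on $\omega$, so $\omega$ may depend on $\varepsilon$. In particular, the filters merge exponentially fast in $L^q$ if $\Sigma,\nabla_yf,H$ have Lipschitz constants at most $c_q/\sqrt\varepsilon$ with $c_q$ small. In Section 2 the Lipschitz constant is of order $1/\sqrt\varepsilon$, so this threshold has the right order.

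The proof starts from estimates for a single filter. They use the quadratic form associated with $Q^{-1}$, as in [7, 9].

**Lemma 4.3.** *Assume (C1), (C2) and (C4), with $\mu_0$ small. Put $P=Q^{-1}$, $A=B-QJ$ and $V=X^\top PX$. There are $c_0,\kappa_0,C>0$, depending only on $L$ and the dimensions, such that:*

1. *$C^{-1}I\preceq Q\preceq CI$, and the transition matrix of $A$ from time $s$ to time $t\ge s$ has norm at most $Ce^{-c_0(t-s)}$.*
2. *For every $x\in\mathbb R^n$, with $u=x-M$,*
$$u^\top\dot Pu+2u^\top P\big\{f(x)-f(M)-G(h(x)-h(M))\big\}\le-2c_0\,u^\top Pu .$$
3. *$\mathcal DV\le-2c_0V+C\varepsilon$, $[V]\le C\varepsilon V$, and*
$$\sup_{t\ge0}\ \mathbb E\exp\frac{\kappa_0V(t)}{\varepsilon+m^2e^{-c_0t}}\le C .$$

*Proof.* By (C1), $B$ is bounded, and $J$ and the Schur complement $\Phi$ are bounded and elliptic. Equation (3.2) and

$$\dot P=-P\Phi P-PB-B^\top P+J$$

show that $\operatorname{tr}Q$ and $\operatorname{tr}P$ both satisfy $\dot p\le C-cp^2$. They are therefore bounded. For a suitable $c_0$,

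$$\dot P+PA+A^\top P=-J-P\Phi P\preceq-3c_0P,$$

which proves the first assertion.

Since $A=\nabla_yf-GH$, the expression in braces differs from $Au$ by at most $C\mu_0|u|$. This proves the second assertion. Taking $x=Y$ gives the bounds on $\mathcal DV$ and $[V]$, because the martingale part of $X$ has covariance density at most $C\varepsilon I$.

Finally, $\zeta=V/(\varepsilon+m^2e^{-c_0t})$ satisfies $\mathcal D\zeta\le C-c_0\zeta$ and $[\zeta]\le C\zeta$. For small $\kappa_0\le1/L$,

$$\mathcal De^{\kappa_0\zeta}\le\kappa_0e^{\kappa_0\zeta}(C-c_0\zeta/2)\le C-e^{\kappa_0\zeta}.$$

Now apply (3.4) and (C4). ∎

*Proof of Theorem 4.1.* It suffices to treat $q=2p$ with $p\ge1$. Let $\theta\in(0,1]$ be chosen below, and put $r=r_\omega(\varepsilon/\theta^2)$. By (3.3),

$$\sqrt\varepsilon\,\omega(x)\le\theta\max(r,x).\tag{4.1}$$

Constants denoted by $C$ do not depend on $\theta$ or $p$.

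**Initial phase.** Let $t_0=c_0^{-1}\log(m^2/\varepsilon)$. For $t\le t_0$ we have $\sqrt\varepsilon\le me^{-c_0t/2}$, and the claim follows from Lemma 4.3. We move the time origin to $t_0$. Then $\mathbb E\exp(\kappa_0V(0)/(2\varepsilon))\le C$, and the same holds for $V'$.

**Difference of the gains.** The matrix $D=Q-Q'$ solves

$$\dot D=AD+DA'^\top+(B-B')Q'+Q(B-B')^\top-Q(J-J')Q'+\Phi-\Phi' .$$

By (C3) and Lemma 4.3,

$$|D(t)|\le Ce^{-c_0t}+C\int_0^te^{-c_0(t-s)}\,\omega(|\delta(s)|)\,ds .$$

Define $S$ by $\dot S=-c_0S+|\delta|^2$ and $S(0)=\varepsilon/\theta^2$. Choose $c_1>0$ with $c_1I\preceq c_0P$ and set

$$N=\delta^\top P\delta+c_1S+r^2>0 .$$

The Cauchy–Schwarz inequality and (4.1) give

$$\varepsilon|Q-Q'|^2+\varepsilon|G-G'|^2\le C\theta^2N .\tag{4.2}$$

**Difference of the means.** We have

$$d\delta=\big\{f(M')-f(M)-G(h(M')-h(M))\big\}dt+(G'-G)\big(dZ-h(M')\,dt\big).$$

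With $\xi=V'/\varepsilon$, the drift of $dZ-h(M')dt$ has norm at most $C\sqrt{\varepsilon\xi}$. Lemma 4.3 and (4.2) yield

$$\mathcal DN\le-c_0(N-r^2)+C\theta(1+\xi)N,\qquad[N]\le C\theta^2N^2,$$

as well as $\mathcal D\xi\le C-2c_0\xi$ and $[\xi]\le C\xi$.

**Conclusion.** For $U=N^pe^{\kappa\xi}$ we obtain

$$\frac{\mathcal DU}U\le-pc_0\Big(1-\frac{r^2}N\Big)+Cp^2\theta(1+\xi)+\kappa(C-2c_0\xi)+C\kappa^2\xi .$$

Choose first $\kappa\le\kappa_0/4$ and then $\theta=\theta(p)$ so small that the right-hand side is at most

$$-pc_0\big(\tfrac12-r^2/N\big)-c_0\kappa\xi .$$

This is at most $-pc_0/4$ unless both $N\le4r^2$ and $\kappa\xi\le p$. In that case $U\le(4e)^pr^{2p}$. Hence $\mathcal DU\le-\frac{pc_0}4U+C_pr^{2p}$.

Since $r\le\sqrt\varepsilon/\theta$, the Cauchy–Schwarz inequality gives $\mathbb EU(0)\le C_p\varepsilon^p$. By (3.4), in the original time variable,

$$\big|\sqrt{N(t)}\big|_{2p}\le C_p\big(r+\sqrt\varepsilon\,e^{-c_0(t-t_0)/8}\big)\le C_p\big(r+me^{-c_0t/8}\big),\qquad t\ge t_0 .$$

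Together with (4.2), this proves the theorem. ∎

**Remark 4.4.** The proof uses the true noise only through the bound $\Sigma\preceq LI$. It therefore also covers filters run with a substitute for $\Sigma$ that satisfies (C1) and (C3). Suppose the drifts are linear in the signal, and let the filter use the convolution of $\Sigma$ with a smooth probability kernel of width $K_q\sqrt\varepsilon$. For large $K_q$, this filter forgets its initial data exponentially fast in $L^q$, and its long-time error is still $O(\sqrt\varepsilon)$. No continuity of $\Sigma$ is needed.

## 5 Lasting impact of the initial guess

Suppose that $r=r_\omega(\varepsilon/16)>0$. The example of Section 2 with $a=\omega(r)$ satisfies (C3) with an absolute constant $L$, since $a\min(1,x/r)\le\omega(x)$ by (3.3). It thus matches Theorem 4.1, but with coefficients that depend on $\varepsilon$. We now remove this dependence.

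### 5.1 A scalar system for every modulus

Take any weak solution of

$$dY=\sqrt{\varepsilon\big(1+\omega(|Y-Z|)\big)}\,dW^{(1)},\qquad dZ=(Y-Z)\,dt+\sqrt\varepsilon\,dW^{(2)},\tag{5.1}$$

with $Y(0)=Z(0)=0$. One exists because the coefficients are continuous with linear growth. The observation drift has the form used in the epidemic model of [7]. The filter equations are

$$dM=Q\big(dZ-(M-Z)\,dt\big),\qquad\dot Q=1+\omega(|M-Z|)-Q^2 ,$$

and $(M,Q)=(Z,1)$ is an EKF.

**Theorem 5.1.** *Let $\omega$ be a modulus and $\varepsilon>0$. For each $Q'(0)\in(1,2]$ there is a unique EKF $(M',Q')$ for (5.1) with $M'(0)=0$. Together with the EKF $(M,Q)=(Z,1)$, it satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P\big(|M(t)-M'(t)|\ge r_\omega(10^{-7}\varepsilon)\big)\,dt\ge\frac12 .$$

**Corollary 5.2.** *Fix $d\ge n\ge1$, $L\ge2$ and $q\ge1$. Let $\mathcal M(\omega,\varepsilon)$ be the supremum of $\limsup_{t\to\infty}|M(t)-M'(t)|_q$ over all systems and pairs of filters satisfying (C1)–(C4). Then*

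$$\tfrac12\,r_\omega(10^{-7}\varepsilon)\le\mathcal M(\omega,\varepsilon)\le C_q\,r_\omega(C_q\varepsilon).$$

*In particular, $\mathcal M(\omega,\varepsilon)=0$ for all small $\varepsilon$ if and only if $\omega$ is Lipschitz.*

*Proof of Theorem 5.1.* **Existence and uniqueness.** With $\delta=M'-Z$ and $b=Q'-1$, the equations become

$$d\delta=-(1+b)\delta\,dt+b\,dZ,\qquad\dot b=\omega(|\delta|)-(2+b)b .\tag{5.2}$$

Every solution satisfies $b(0)e^{-3t}\le b(t)\le1$. We remove the non-Lipschitz term by a transformation in the spirit of Zvonkin [10]. Let $\Psi\in\mathcal C^2(\mathbb R)$ have second derivative $\omega(|\cdot|)$, and put $\Xi=b^3-6\Psi(\delta)/\varepsilon$. On $\{b>0\}$, Itô's formula shows that the second equation of (5.2) can equivalently be replaced by

$$d\Xi=-3(2+b)b^3\,dt-\frac6\varepsilon\,\partial\Psi(\delta)\,d\delta,\qquad b=\big(\Xi+6\Psi(\delta)/\varepsilon\big)^{1/3}.$$

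The system for $(\delta,\Xi)$ is driven by $Z$ and has locally Lipschitz coefficients on $\{b>0\}$. It has a unique maximal solution, which is adapted to $Z$. The bounds on $b$ and the linearity of the first equation in $\delta$ show that this solution is global.

**Rescaling.** Let $\lambda=10^7$ and $r=r_\omega(\varepsilon/\lambda)$. We may assume $r>0$. Set $x=\delta/r$, $y=b/\omega(r)$ and $E=(Y-Z)/\sqrt\varepsilon$. By (3.3),

$$dx=-(1+b)x\,dt+\sqrt\lambda\,y\,(E\,dt+dW^{(2)}),\qquad\dot y\ge\min(|x|,1)-3y .$$

Itô's formula gives $\mathbb EE(t)^2\le3/2$. For fixed $\varepsilon$, both $y(t)$ and $\mathbb Ex(t)^2$ are bounded in $t$. Write

$$\operatorname{Av}F=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EF(t)\,dt .$$

**Two occupation estimates.** Since $\log y$ is bounded above, $\operatorname{Av}\big(\min(|x|,1)/y\big)\le3$. Hence

$$\operatorname{Av}\mathbf 1\{\min(|x|,1)>24y\}\le\tfrac18 .\tag{5.3}$$

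Next, put $N=x^2+(48y)^2$, $z=x^2/(48y)^2$ and $\varphi(z)=(1-z)/(1+z)^2$. Using $2|x|y\le N/48$, we find

$$\mathcal D\log N\ge-6-\frac{\sqrt\lambda\,|E|}{48}+\frac\lambda{48^2}\,\varphi(z).$$

The martingale part of $\log N$ has a bounded integrand, and $\mathbb E\log N(T)$ is bounded above. Therefore

$$\operatorname{Av}\varphi(z)\le\frac{6\cdot48^2+96\sqrt\lambda}\lambda\le\frac1{16}.$$

On $[0,\infty)$ we have $\varphi\ge\frac12\mathbf 1_{[0,1/4]}-\frac18$, so

$$\operatorname{Av}\mathbf 1\{|x|\le24y\}\le\tfrac38 .\tag{5.4}$$

The events in (5.3) and (5.4) cover $\{|x|\le1\}$, which proves the claim. ∎

*Proof of Corollary 5.2.* The upper bound is Theorem 4.1. A modulus is subadditive, so (5.1) satisfies (C1)–(C4) with $L=2$. Theorem 5.1 then gives the lower bound for $n=d=1$. In higher dimensions, append independent copies of (5.1) with $\omega=0$, on which both filters start alike, and $d-n$ pure noise channels. ∎

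### 5.2 Isotropic observation noise

Theorem 5.1 uses a singularity placed along one filter, and Section 2 uses correlated noise. Neither feature is needed when $n\ge3$. For $\psi:\mathbb R^n\to[-1,1]$, consider

$$dY=\sqrt\varepsilon\,dW^{(1)},\qquad dZ=Y\,dt+\sqrt\varepsilon\,e^{-\psi(Y)/2}\,dW^{(2)}\quad\text{in }\mathbb R^n.\tag{5.5}$$

Throughout this subsection, all initial values are deterministic, and each filter starts from $Q(0)=v(0)I$ with $v(0)\in[\frac12,2]$. Then $Q=vI$, where

$$dM=k\,(dZ-M\,dt),\qquad k=ve^{\psi(M)},\qquad\dot v=1-kv ,$$

and $v$ stays in $[\frac12,2]$.

**Definition 5.3.** Let $0<\alpha<1$, $K\ge2$ and $0<\eta\le1$. For $u\in\mathbb R^n$ put

$$\rho(u)=\max(|u|,\eta),\qquad w(u)=|u|\,\rho(u)^{\alpha-1},\qquad\Delta_u\psi(x)=\psi(x+u)-\psi(x).$$

We call $\psi$ *$(\alpha,K)$-rough down to scale $\eta$* if the following conditions hold.

- (R1) $|\Delta_u\psi(x)|\le Kw(u)$ for all $x,u$.
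- (R2) For all $x$ and $0<|u|\le1$, there are $x_1,x_2$ within distance $K\rho(u)$ of $x$ such that
$$\Delta_{u_1}\psi(y_1)-\Delta_{u_2}\psi(y_2)\ge w(u)/K$$
whenever $|y_i-x_i|\le\rho(u)/K$ and $|u_i-u|\le|u|/K$ for $i=1,2$.

Condition (R1) makes $\psi$ Hölder continuous with constant $K$. It also makes $\psi$ Lipschitz, so the EKF exists and is unique. Condition (R2) says that the increments oscillate everywhere by a fixed fraction of their permitted size.

**Theorem 5.4.** *Let $n\ge3$, $0<\alpha<1$ and $K\ge2$. There are $\theta,\beta,C>0$, depending only on $n,\alpha,K$, with the following property. Let $0<\varepsilon\le1$ and $r=\varepsilon^{1/(2-2\alpha)}$, and let $\psi$ be $(\alpha,K)$-rough down to a scale $\eta\le\theta r$. Then any two EKFs for (5.5) with initial data as above and $M(0)\ne M'(0)$ satisfy*

$$\limsup_{t\to\infty}\ \mathbb E\Big(\frac r{|M(t)-M'(t)|}\Big)^\beta\le C .$$

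By Lemma A.1, the theorem applies, for large $j$, to the trigonometric polynomials

$$\psi_j(x)=a_0\sum_{i=0}^j8^{-i\alpha}\sum_{l=1}^n\cos(8^ix^l),\qquad0<a_0\le\frac{1-8^{-\alpha}}n,\tag{5.6}$$

where $x^1,\dots,x^n$ are the coordinates of $x$. Using them in succession gives one coefficient that works for all $\varepsilon\le1$.

**Corollary 5.5.** *Let $n\ge3$, and use $\psi=\psi_j$ in (5.5) during $2^j-1\le t<2^{j+1}-1$, $j\ge0$. For all $\varepsilon\in(0,1]$, $q\ge1$ and initial data as above with $M(0)\ne M'(0)$,*

$$c\,\varepsilon^{\frac1{2-2\alpha}}\le\liminf_{t\to\infty}|M(t)-M'(t)|_q\le\limsup_{t\to\infty}|M(t)-M'(t)|_q\le C_q\,\varepsilon^{\frac1{2-2\alpha}} .$$

*The constants depend only on $n,\alpha,a_0$ and $q$.*

This noise coefficient is analytic in the signal at every time. For small $a_0$, it is uniformly close to a constant in the $\alpha$-Hölder norm.

For the proofs, write $\ell=e^{-\psi(Y)/2}$ and $\gamma=k'-k$. The processes $k,k',\ell$ lie between two positive absolute constants, and

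$$
\begin{aligned}
dM&=kX\,dt+\sqrt\varepsilon\,k\ell\,dW^{(2)},\qquad dX=\sqrt\varepsilon\,dW^{(1)}-dM,\\
d\delta&=(-k'\delta+\gamma X)\,dt+\sqrt\varepsilon\,\gamma\ell\,dW^{(2)} .
\end{aligned}\tag{5.7}
$$

Define

$$\xi=\frac{|X|^2}\varepsilon,\qquad\lambda=\frac{\varepsilon\gamma^2}{|\delta|^2},\qquad\tau=\frac{\rho(\delta)^2}\varepsilon .$$

The common noise separates the filters at a rate proportional to $\lambda$. This rate can vanish, and the difference between $v$ and $v'$ can offset that between $\psi(M)$ and $\psi(M')$. The next lemma shows that such cancellations do not persist.

**Lemma 5.6.** *There is $c_2=c_2(n,\alpha,K)>0$ with the following property. Let $\xi_*\ge1$, and let $\theta$ be sufficiently small in terms of $n,\alpha,K,\xi_*$. If $\varepsilon,r,\psi,\eta$ are as in Theorem 5.4, then on the event*

$$\mathcal G_t=\{0<|\delta(t)|\le\theta r,\ \xi(t)\le\xi_*\}$$

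*we have*

$$\mathbb E\Big[\frac1{\tau(t)}\int_t^{t+\tau(t)}\lambda(s)\,\mathbf 1\big\{|\delta(s)-\delta(t)|\le\tfrac12|\delta(t)|\big\}\,ds\ \Big|\ \mathcal F_t\Big]\ge c_2\,\theta^{2\alpha-2},$$

*where $(\mathcal F_t)$ is the underlying filtration.*

*Proof.* We condition on $\mathcal F_t$ and write $\rho,w,\tau$ for $\rho(\delta(t)),w(\delta(t)),\tau(t)$. Since $r\le\sqrt\varepsilon\le1$, we have $\rho\le\theta$ and $\tau\le\theta^2$. Let $\zeta$ be the first time $s\in[t,t+\tau]$ at which one of the following equalities holds, and $\zeta=t+\tau$ if there is none:

$$\text{(a) }|\delta(s)-\delta(t)|=\frac{|\delta(t)|}K,\qquad\text{(b) }|X(s)-X(t)|=\sqrt\varepsilon,\qquad\text{(c) }\int_t^s\gamma^2=w^2\tau .$$

**Cases (a) and (b) are unlikely.** Up to time $\zeta$ we have $|X|\le2\sqrt{\xi_*\varepsilon}$. Also $\varepsilon w^2\tau=\rho^{2\alpha}|\delta(t)|^2$. Thus (5.7) gives

$$\mathbb E|\delta(\zeta)-\delta(t)|^2\le C\big(\tau^2|\delta(t)|^2+\xi_*\varepsilon w^2\tau^2+\varepsilon w^2\tau\big)\le C\xi_*\theta^{2\alpha}|\delta(t)|^2$$

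and $\mathbb E|X(\zeta)-X(t)|^2\le C\xi_*\varepsilon\theta^2$. The probability that (a) or (b) holds at $\zeta$ is therefore at most $C\xi_*\theta^{2\alpha}$.

**The mean explores a ball.** The martingale part of $M$ is isotropic. By time change and Lévy's characterization,

$$M(s)=M(t)+\int_t^skX+\rho\,\widetilde W\Big(\frac1\tau\int_t^sk^2\ell^2\Big),$$

where $\widetilde W$ is a standard Brownian motion in $\mathbb R^n$ independent of $\mathcal F_t$. Fix $\Lambda$ with $\Lambda^{-1}\le k^2\ell^2\le\Lambda$.

Let $\mathcal E$ be the event that, during $[0,1/\Lambda]$, the process $\widetilde W$ spends time at least $c_3$ in every ball of radius $1/(2K)$ whose centre has norm at most $K$. For small $c_3=c_3(n,K)$, this event has probability $p_0=p_0(n,K)>0$. Indeed, it contains a uniform neighbourhood of a continuous path that rests at each point of a finite $1/(4K)$-net of these centres.

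For small $\theta$, with probability at least $p_0/2$, the event $\mathcal E$ occurs and neither (a) nor (b) holds at $\zeta$. We claim that then

$$\int_t^\zeta\gamma^2\ge c\,w^2\tau,\tag{5.8}$$

with $c$ independent of $\theta$ and $\xi_*$.

**The covariances cannot compensate.** If (c) holds at $\zeta$, the claim is clear. Otherwise $\zeta=t+\tau$ and $\int_t^\zeta|\gamma|\le w\tau$. The drift moves $M$ by at most $C\tau\sqrt{\xi_*\varepsilon}\le C\sqrt{\xi_*}\,\theta\rho\le\rho/(2K)$. Take $x_1,x_2$ from (R2) with $x=M(t)$ and $u=\delta(t)$. Then each set

$$T_i=\{s\in[t,t+\tau]:|M(s)-x_i|\le\rho/K\}$$

has measure at least $c_3\tau/\Lambda$.

Put $b=\log(v'/v)$ and

$$\Gamma=\log(k'/k)=b+\Delta_\delta\psi(M).$$

The quantities $|\Gamma|$ and $|\gamma|$ are comparable. By (R1), $|b|\le C(|\gamma|+w)$ on $[t,\zeta]$. Since $\dot b=1/v'-1/v-\gamma$, we also have $|\dot b|\le C(|\gamma|+w)$. The oscillation of $b$ on $[t,\zeta]$ is thus at most $Cw\tau\le w/(2K)$.

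By (R2), $\Gamma(s_1)-\Gamma(s_2)\ge w/(2K)$ for all $s_1\in T_1$ and $s_2\in T_2$. Hence $|\Gamma|\ge w/(4K)$ throughout $T_1$ or throughout $T_2$. This proves (5.8).

On $[t,\zeta]$ the indicator in the lemma equals one and $|\delta|\le\frac32|\delta(t)|$. The conditional expectation is therefore at least

$$c\,\frac{\varepsilon w^2}{|\delta(t)|^2}=c\,\varepsilon\rho^{2\alpha-2}\ge c\,\theta^{2\alpha-2}. \qquad ∎$$

*Proof of Theorem 5.4.* **A Lyapunov function.** By (5.7), Young's inequality and $n\ge3$,

$$\mathcal D\log|\delta|=-k'+\frac{\gamma\,\delta\cdot X}{|\delta|^2}+\frac{n-2}2\,\ell^2\lambda\ge c\lambda-C(1+\xi),\qquad[\log|\delta|]=\ell^2\lambda .$$

Moreover, $\mathcal D\xi\le C-c\xi$ and $[\xi]\le C\xi$. Put $D=(r/|\delta|)^\beta$ and $U=De^{\kappa\xi}$. Then

$$\frac{\mathcal DU}U\le-c\beta\lambda+C\beta(1+\xi)+\kappa(C-c\xi)+C\beta^2\lambda+C\kappa^2\xi .$$

Choosing first $\kappa$ and then $\beta\le1$ small, we obtain

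$$\mathcal DU\le\big(C_4-c_4(\lambda+\xi)\big)U .\tag{5.9}$$

In particular, $\delta$ never reaches zero and $\mathbb EU(t)\le e^{C_4t}U(0)$. This step does not use roughness.

Let $\xi_*=\max(1,(C_4+1)/c_4)$ and $F(t)=e^t\,\mathbb EU(t)$. For $0\le t_1\le T$, localization and Fatou's lemma give

$$F(T)+c_4\,\mathcal I\le F(t_1)+C\int_{t_1}^Te^t\,\mathbb E\big[D(t);\,\xi(t)\le\xi_*\big]\,dt,\qquad\mathcal I=\mathbb E\int_{t_1}^Te^sU\lambda\,ds.\tag{5.10}$$

The right-hand side is finite, and hence so is $\mathcal I$.

**Absorbing small distances.** If $|\delta(s)-\delta(t)|\le\frac12|\delta(t)|$, then $D(t)\le2U(s)$ and $\frac14\le\tau(s)/\tau(t)\le4$. For $t\le T-\theta^2$, Lemma 5.6 therefore gives

$$c_2\theta^{2\alpha-2}e^t\,\mathbb E[D(t);\mathcal G_t]\le8\,\mathbb E\int_t^Te^sU(s)\lambda(s)\,\frac{\mathbf 1\{s-t\le4\tau(s)\}}{\tau(s)}\,ds .$$

By Tonelli's theorem, the integral of the right-hand side over $t\in[t_1,T]$ is at most $32\,\mathcal I$. We now split the integral on the right of (5.10) into three parts.

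- The event $\mathcal G_t$, at times $t\le T-\theta^2$, contributes at most $C\theta^{2-2\alpha}\,\mathcal I$.
- The event $\{|\delta(t)|>\theta r\}$ contributes at most $C\theta^{-\beta}e^T$.
- The times $t>T-\theta^2$ contribute at most $C\theta^2\sup_{[t_1,T]}F$.

Fixing $\theta$ small, we get $F(T)\le F(t_1)+Ce^T+\frac12\sup_{[t_1,T]}F$. Taking the supremum over terminal times up to $T$ yields

$$\mathbb EU(T)\le2e^{-(T-t_1)}\,\mathbb EU(t_1)+C .\tag{5.11}$$

Since $D\le U$, the theorem follows. ∎

*Proof of Corollary 5.5.* The upper bound is Theorem 4.1 with $\omega(x)=\min(x^\alpha,1)$. For the lower bound, (5.9) shows that $\mathbb EU(t)$ is finite at all times. Once $8^{-j}\le\theta r$, Lemma A.1 allows us to use (5.11) on $[2^j-1,2^{j+1}-1]$, with constants independent of $j$. For $j\ge1$ the factor $2e^{-2^j}$ is below $\frac12$, so iteration gives $\limsup_t\mathbb EU(t)\le C$. By Jensen's inequality, $|\delta(t)|_1\ge r\,(\mathbb EU(t))^{-1/\beta}$. ∎

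## Appendix

### A Roughness of Weierstrass sums

**Lemma A.1.** *There is $K=K(n,\alpha,a_0)$ such that, for every $j\ge0$, the function $\psi_j$ in (5.6) is $(\alpha,K)$-rough down to scale $\eta=8^{-j}$.*

*Proof.* Constants depend only on $n,\alpha,a_0$. Geometric summation gives $|\psi_j|\le1$ and

$$|\Delta_u\psi_j|\le C\sum_{i\le j}8^{-i\alpha}\min(1,8^i|u|)\le Cw(u),\qquad|\nabla^2\psi_j|\le C\eta^{\alpha-2}.\tag{A.1}$$

This proves (R1).

For (R2), choose a coordinate $l$ such that $z=u^l$ satisfies $|z|\ge|u|/\sqrt n$. Choose $p\in\{0,\dots,j\}$ with $\rho(u)\le8^{-p}<8\rho(u)$. As a function of $s=x^l$, the increment $\Delta_u\psi_j/a_0$ equals a constant plus

$$-2\sum_{i\le j}8^{-i\alpha}\sin(8^iz/2)\,\sin\big(8^i(s+z/2)\big).$$

Take $s_1$ within $\pi8^{-p}$ of $x^l$ at which the term $i=p$ is maximal, and put $s_2=s_1+\pi8^{-p}$. On passing from $s_1$ to $s_2$:

- the term $i=p$ decreases by $4\cdot8^{-p\alpha}|\sin(8^pz/2)|\ge|z|\,8^{p(1-\alpha)}$;
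- the terms $i>p$ are unchanged, by periodicity;
- the terms $i<p$ change in total by at most $\pi8^{-p}|z|\sum_{i<p}8^{i(2-\alpha)}\le\frac\pi7|z|\,8^{p(1-\alpha)}$.

Let $x_1,x_2$ be obtained from $x$ by replacing $x^l$ with $s_1,s_2$. They lie within $16\pi\rho(u)$ of $x$, and

$$\Delta_u\psi_j(x_1)-\Delta_u\psi_j(x_2)\ge\frac{a_0\,w(u)}{16\sqrt n}.$$

By (A.1), changing $u$ by at most $|u|/K$ changes an increment by at most $CK^{-\alpha}w(u)$. The same bound holds when the base point moves by at most $\rho(u)/K$: use the first estimate in (A.1) if $|u|\ge\eta$, and the second if $|u|<\eta$. Hence (R2) holds for large $K$. ∎
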